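\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\avg}{\operatorname*{avg}}

\begin{document}

\title{\textbf{The Least Equivariance Error of Square-Integrable Lorentz Kernels: From Scalars to Arbitrary Spin}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorentz-steerable kernels extend along unbounded orbits, so a square-integrable kernel can only be approximately steerable. We determine how good the approximation can be, measuring the error by the $L^2$ norm of the Lie derivatives of the kernel relative to its own $L^2$ norm. For values in the irreducible representation $(a,b)$, with $k=a+b$, the infimum of the squared error is $(a-b)^2+2k+1$, plus $1/4$ if $k$ is a half-integer. It does not depend on the size of the receptive field. For $k\geq1$ the minimizers are static multipole fields carried by the spacelike orbits. Causal kernels, and steerable kernels multiplied by a scalar window, have a squared error that grows at least quadratically in $k$, even when $a=b$. We also compute the exact infimum for a direction-averaged error under boosts of finite rapidity. Finally, for $k\geq1$ the first bound holds for every nonlinear network with Lorentz-invariant random input and square-integrable output.
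\end{abstract}

\tableofcontents

\section{Introduction}

A Convolutional Neural Network (CNN) is equivariant when its kernels are steerable \cite{cohen}. For rotations this is compatible with a small receptive field. Each orbit is a sphere, and we may keep a few spheres and discard the rest. For the Lorentz group the situation is different. Consider a layer that takes a charge density on spacetime and returns a 4-vector potential. The steerable kernels for this task are $x^\mu$ times a function that is constant on each orbit, and every orbit other than the origin runs off to infinity. An implementation has to cut them somewhere, and then observers in relative motion no longer agree on the output.

Explicit bases of Lorentz-steerable kernels on the massive and massless orbits are constructed in \cite{garbarz}. Here we ask how much of their symmetry a square-integrable kernel can keep, and which kernel keeps the most. One might expect that it is enough to take a basis element and apply a wide, smooth window. We will see that the error cannot be made small in this or any other way. In addition, the best kernels of high spin are not windowed steerable kernels, and they vanish on the massive and massless orbits.

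\subsection{The steerability defect}

Let $G=\mathrm{SL}(2,\C)$ act on $\R^{1,3}$ through $\mathrm{SO}^+(1,3)$. The generators $R_i$ of rotations and $B_i$ of boosts, normalized by angle and rapidity, satisfy
\begin{equation}\label{algebra}
[R_i,R_j]=\epsilon_{ijp}R_p,\qquad [R_i,B_j]=\epsilon_{ijp}B_p,\qquad [B_i,B_j]=-\epsilon_{ijp}R_p .
\end{equation}
A kernel takes values in $W=\mathrm{Hom}(V_{\rm in},V_{\rm out})$, on which $G$ acts by $\rho(g)A=\rho_{\rm out}(g)A\rho_{\rm in}(g)^{-1}$. Conjugating the convolution with $K$ by $g$ gives the convolution with
\begin{equation}
(g\cdot K)(x)=\rho(g)K(g^{-1}x),
\end{equation}
and $K$ is steerable when $g\cdot K=K$ for all $g$.

To measure errors we fix an observer. On each representation we use a positive inner product for which the $R_i$ are anti-Hermitian and the $B_i$ are Hermitian. For tensors this is the sum of the squares of the components, and on $W$ it is the Hilbert--Schmidt product. The \emph{defect} of $K\in L^2(\R^4,W)$ is
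\begin{equation}\label{defect}
\cE(K)=\sum_{X\in\{R_i,B_i\}}\Big\|\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}e^{\varepsilon X}\cdot K\Big\|^2 ,
\end{equation}
with $\cE(K)=\infty$ if one of the derivatives does not exist in $L^2$. If the input is white noise, $\|K\|^2$ is the mean square of the output at a point. Then $\cE(K)$ is, up to normalization, the local equivariance error of \cite{gruver} summed over the six generators. We call the infimum of $\cE(K)/\|K\|^2$ over a class of kernels the \emph{floor} of that class.

The generators are closed under taking adjoints, up to sign. Hence $W$ is an orthogonal sum of irreducible representations, and both $\cE(K)$ and $\|K\|^2$ add up over the summands.\footnote{We work with complex representations. For a real one, $\cE(K_1+iK_2)=\cE(K_1)+\cE(K_2)$ when $K_1,K_2$ are real. All our constants are symmetric in $a$ and $b$, so the floors are the same for the real types $(a,a)$ and $(a,b)\oplus(b,a)$.} From now on $W$ is the irreducible representation $(a,b)$, with $a,b\in\{0,\frac12,1,\dots\}$. That is, $W=V_a\otimes V_b$ and
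\begin{equation}\label{rho}
\rho(R_i)=-i(S^a_i+S^b_i),\qquad \rho(B_i)=S^a_i-S^b_i ,
\end{equation}
where $S^a_i$ and $S^b_i$ are the Hermitian spin matrices. Under rotations $W$ contains each spin $s=|a-b|,\dots,a+b$ once. We set
\begin{equation}\label{gamma}
k=a+b,\qquad C=2a(a+1)+2b(b+1)=(a-b)^2+k(k+2),\qquad \gamma=C+1-\lfloor k^2\rfloor .
\end{equation}
Thus $\gamma=(a-b)^2+2k+1$ for integer $k$, and it is larger by $1/4$ for half-integer $k$.

Our main goal is to show that the floor of all square-integrable kernels is $\gamma$, and to find the minimizers (Theorem~\ref{main}). We compare them with causal kernels (Theorem~\ref{causal}) and with windowed steerable kernels (Theorem~\ref{window}). We then treat finite boosts (Theorem~\ref{finite}) and nonlinear networks with Lorentz-invariant random input (Theorem~\ref{network}). Each statement is placed after the computation that proves it.

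\subsection{Related work}

The steerability constraint for compact groups was solved in \cite{lang}. For the Lorentz group, \cite{bogatskiy} built equivariant networks on particle momenta, \cite{zhdanov} parametrized steerable kernels implicitly and sampled them on finite grids, and \cite{garbarz} obtained bases by steering from one point of an orbit. Lie derivatives were proposed as a measure of equivariance in \cite{gruver}. In causal set theory, \cite{bhs} proved that no measurable rule extracts a direction from a Poisson point process in an exactly Lorentz-equivariant way. We know of no earlier determination of the least error, either for tensor-valued kernels or for such rules.

Several of our ingredients are classical. That some positive floor exists for scalars reflects the non-amenability of the group. The scalar constants that will appear are the bottom of the spectrum of hyperbolic 3-space \cite{mckean} and the Harish-Chandra function $\tau/\sinh\tau$, which bounds averaging operators by Herz's principle \cite{herz}. The cancellation in \eqref{split} is the degree-zero case of Kuga's lemma \cite{mm,bw}, which is used to obtain spectral gaps on locally symmetric spaces, for instance in \cite{bv}. Lemma~\ref{boostbound} can be read off from the classification of unitary representations \cite{naimark}. Together, these facts give the lower bound $\gamma$ for rotation-invariant vectors, and we claim no novelty for that step. The bound states of Section~\ref{kernels} belong to the discrete series of the one-sheeted hyperboloid \cite{strichartz}, and we find them by the factorization method \cite{ih}.

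What we add is the solution of the extremal problem for kernels. This includes the exact floors for all types with no symmetry assumed, the minimizers and their stability, the cost of causality and of windowing, and the finite-boost formula for tensors. We prove the classical facts above in the form in which we use them.

\section{A simple splitting}\label{splitting}

A boost does two things to a kernel: it moves the point $x$ and it mixes the components. The first operation is unitary, while the second is Hermitian. The main observation is that the two resulting errors are orthogonal, so one can never compensate for the other. For rotations they can cancel, and this is why compact groups have no floor.

It is useful to say this in a setting that also covers networks. Let $\pi$ be a strongly continuous unitary representation of $\mathrm{SO}^+(1,3)$ on a Hilbert space $\cH$. For kernels, $\cH=L^2(\R^4)$. Define $\cE$ on $\cH\otimes W$ by \eqref{defect}, using the action $\pi\otimes\rho$. It is finite on the common domain $\cD$ of the six operators $\pi(X)$. This is the space of $C^1$ vectors, and smooth vectors are dense in it for the graph norm, by the usual averaging over the group. Put
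\begin{equation}
Q(v)=\sum_i\|\pi(B_i)v\|^2 .
\end{equation}
Since $\pi(B_i)$ is skew-adjoint and commutes with the Hermitian matrix $\rho(B_i)$, the product $\langle\pi(B_i)v,\rho(B_i)v\rangle$ is purely imaginary. Therefore
\begin{equation}\label{split}
\cE(v)=Q(v)+\sum_i\|\rho(B_i)v\|^2+\sum_i\|(\pi(R_i)+\rho(R_i))v\|^2 .
\end{equation}

Now decompose $\cH\otimes W$ into \emph{blocks} $(\ell,s,J)$. Here the integer $\ell$ is the spin under rotations of $\cH$, $s$ is the spin under rotations of $W$, and $J$ is the total spin, with $|s-\ell|\leq J\leq s+\ell$. The form $Q$ is unchanged by rotations of either factor, since these at most mix the $B_i$ by an orthogonal matrix. So the block projections preserve $\cD$, and different blocks are orthogonal for $Q$. By \eqref{rho}, $\sum_i\rho(B_i)^2=C-s(s+1)$ on spin $s$. It follows that $\cE$ adds up over blocks, and that within a block
\begin{equation}\label{block}
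\cE(v)=Q(v)+\big[C-s(s+1)+J(J+1)\big]\|v\|^2 .
\end{equation}

It remains to bound $Q$. Let $v$ be smooth and of spin $\ell$, and omit the symbol $\pi$. Each $B_jv$ contains only spins up to $\ell+1$, so
\[
\sum_{i,j}\|R_iB_jv\|^2\leq(\ell+1)(\ell+2)\,Q(v).
\]
We expand the left side using $R_iB_jv=B_jR_iv+\epsilon_{ijp}B_pv$. The squares of the first terms add up to $\sum_iQ(R_iv)=\ell(\ell+1)Q(v)$, because $\sum_jB_j^2$ commutes with rotations. The squares of the second terms add up to $2Q(v)$. By \eqref{algebra}, $\sum_{j,p}\epsilon_{ijp}B_jB_p=-R_i$, so the cross terms are
\[
-2\,\mathrm{Re}\sum_{i,j,p}\epsilon_{ijp}\langle R_iv,B_jB_pv\rangle=2\ell(\ell+1)\|v\|^2 .
\]
Altogether $2\ell(\ell+1)\|v\|^2\leq2\ell\,Q(v)$, and this extends to $\cD$ by density.

\begin{lemma}\label{boostbound}
In any unitary representation, $Q(v)\geq(\ell+1)\|v\|^2$ for every $v\in\cD$ of spin $\ell\geq1$.
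\end{lemma}

With this in mind, we rewrite \eqref{block} as
\begin{equation}\label{e}
\cE(v)=\big[Q(v)-(\ell+1)\|v\|^2\big]+(C+1+e)\|v\|^2,\qquad e=\ell+J(J+1)-s(s+1).
\end{equation}
The number $e=\ell+(J-s)(J+s+1)$ is an integer. From $J\geq|s-\ell|$ we get
\begin{equation}\label{ebound}
e\geq(s-\ell)^2-s^2+2\max(\ell-s,0),
\end{equation}
with equality exactly when $J=|s-\ell|$. In particular $e\geq-\lfloor s^2\rfloor\geq-\lfloor k^2\rfloor$.

Suppose that $e=-\lfloor k^2\rfloor$. Then $s=k$, because $s\leq k-1$ gives $\lfloor s^2\rfloor<\lfloor k^2\rfloor$. Next, $k^2-\lfloor k^2\rfloor$ is $0$ or $1/4$, so \eqref{ebound} forces $\ell=\lfloor k\rfloor$. Finally $J=k-\ell$, since $e$ increases with $J$. These values do give $e=-\lfloor k^2\rfloor$. In every other block, the integer $e$ is larger by at least $1$. We have obtained the following.

\begin{lemma}\label{arith}
Let $v\in\cD$ have block components $v_{\ell sJ}$, and let $v_*$ be its component in the \emph{optimal block} $(\ell,s,J)=(\lfloor k\rfloor,\,k,\,k-\lfloor k\rfloor)$. Then
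\[
\cE(v)\geq\gamma\|v\|^2+\|v-v_*\|^2+\sum_{\ell,s,J}\big[Q(v_{\ell sJ})-(\ell+1)\|v_{\ell sJ}\|^2\big],
\]
with equality if $v=v_*$.
\end{lemma}

As a short example, take the 4-vector kernel of the Introduction, for which $k=1$ and $C=3$. The optimal block $(1,1,0)$ consists of the kernels $f(x^0,|\vec x|)\,(0,\vec x)$. Mixing the components costs $C-2=1$, moving the point costs at least $2$, and rotations cost nothing. This adds up to $\gamma=3$. We have not yet shown that this value is reached, and we have no bound for $\ell=0$. Both points depend on the orbits.

\section{The optimal constants}

\subsection{Square-integrable kernels}\label{kernels}

Write $r=|\vec x|$, $\omega=\vec x/r$ and $m=|(x^0)^2-r^2|^{1/2}$. Away from the light cone we use the coordinates
\begin{align*}
\text{timelike:}&\quad x^0=\pm m\cosh t,\quad r=m\sinh t,\quad t>0,\quad u:=\coth t,\\
\text{spacelike:}&\quad x^0=m\sinh t,\quad r=m\cosh t,\quad t\in\R,\quad u:=\tanh t .
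\end{align*}
A prime will denote $\partial_t$. In both cases $u=r'/r$, $u'+u^2=1$ and $d^4x=r^2\,d\lambda$, where $d\lambda=m\,dm\,dt\,d\omega$. Up to sign, the three boosts act as the vector field
\[
\vec x\,\partial_0+x^0\vec\nabla=\omega\,(r\partial_0+x^0\partial_r)+\frac{x^0}{r}\nabla_\omega ,
\]
and $r\partial_0+x^0\partial_r=\pm\partial_t$. Hence
\begin{equation}\label{pointwise}
\sum_i|\pi(B_i)f|^2=|f'|^2+u^2|\nabla_\omega f|^2 .
\end{equation}

Smooth functions with compact support away from the cone are dense in $\cD$. To see this, first multiply by a smooth function of $m$ that vanishes near $m=0$, which commutes with the group. Then multiply by a dilated bump function, whose derivatives along linear vector fields stay bounded. Finally mollify, using Friedrichs' lemma. Restriction to the timelike or to the spacelike region also commutes with the group, so we can treat the two regions separately.

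Let $f$ be such a smooth function, of spin $\ell$, and put $\psi=rf$. Then $rf'=\psi'-u\psi$, and integration by parts gives $\int|\psi'-u\psi|^2dt=\int(|\psi'|^2+|\psi|^2)\,dt$. The boundary term at $t=0$ on a timelike orbit vanishes because $\psi=O(t)$. So
\begin{equation}\label{radial}
\|f\|^2=\int|\psi|^2d\lambda,\qquad
Q(f)=\int\Big(|\psi'|^2+\big[1+\ell(\ell+1)u^2\big]|\psi|^2\Big)d\lambda .
\end{equation}
All the terms are non-negative, so \eqref{radial} extends by density to every $f\in\cD$ of spin $\ell$. In particular, the bound of Lemma~\ref{boostbound} also holds for $\ell=0$ on $L^2(\R^4)$.

\subsubsection*{Timelike orbits}

Here $u>1$, and therefore
\begin{equation}\label{timelike}
Q(f)\geq\big[1+\ell(\ell+1)\big]\|f\|^2 .
\end{equation}
Equality would force $\psi'=0$ on a half-line, and so $f=0$. The constant is nevertheless sharp in every block. Take
\begin{equation}\label{plateau}
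\psi=c(m)\,\chi(t/T)\,\cY(\omega),\qquad c,\chi\in C_c^\infty(1,2),
\end{equation}
with any angular function $\cY:S^2\to W$ in the block. As $T\to\infty$ we have $\|\psi'\|/\|\psi\|\to0$, and $u\to1$ on the support.

\subsubsection*{Spacelike orbits}

Here $|u|<1$, and the potential in \eqref{radial} is a well. Let $A=\partial_t+\ell\tanh t$, with domain $H^1(\R)$. Integrating by parts,
\begin{align*}
\int|A\psi|^2dt&=\int\Big(|\psi'|^2+\big[\ell(\ell+1)u^2-\ell\big]|\psi|^2\Big)dt,\\
\int|A^*\psi|^2dt&=\int\Big(|\psi'|^2+\big[\ell(\ell-1)u^2+\ell\big]|\psi|^2\Big)dt .
\end{align*}
The first line turns \eqref{radial} into
\begin{equation}\label{spacelike}
Q(f)=(\ell+1)\|f\|^2+\int|A\psi|^2d\lambda .
\end{equation}
For $\ell\geq1$, the kernel of $A$ in $L^2(\R)$ is spanned by $(\cosh t)^{-\ell}$. The second line shows that $AA^*\geq1$. Since $A^*A$ and $AA^*$ have the same non-zero spectrum, $A^*A\geq1$ on the orthogonal complement of that kernel. For $\ell=0$ the kernel is zero.

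Suppose that $k\geq1$ and set $\ell=\lfloor k\rfloor$. Let $\cY_\alpha:S^2\to W$ be a basis of the angular functions in the optimal block. Their components are spherical harmonics of degree $\ell$, their values have spin $k$, and their total spin is $k-\ell$. There is one of them for integer $k$ and there are two for half-integer $k$. The square-integrable solutions of $A\psi=0$ in this block are the \emph{multipole kernels}
\begin{equation}\label{multipole}
K(x)=\begin{cases}\displaystyle\sum_\alpha h_\alpha(m)\,\frac{\cY_\alpha(\omega)}{r^{\ell+1}},& r>|x^0|,\\[2mm] 0,&\text{otherwise},\end{cases}
\qquad \int_0^\infty|h_\alpha|^2\,m^{1-2\ell}\,dm<\infty .
\end{equation}
They form a closed subspace $\cM$. Cutting off in $t$ and approximating each $h_\alpha$ by a test function, we see from \eqref{radial} that they belong to $\cD$. They are limits in the graph norm of smooth, compactly supported kernels in the same block.

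\subsubsection*{Comparing timelike and spacelike orbits}

We insert these results in Lemma~\ref{arith}. Every bracket there is non-negative, so $\cE(K)\geq\gamma\|K\|^2$.

Let $k\geq1$ and consider the bracket of the optimal block. By \eqref{timelike}, the timelike part of $K_*$ contributes at least its squared norm. By \eqref{spacelike} and the bound on $A^*A$, the spacelike part contributes at least its squared distance to $\cM$. Together with $\|K-K_*\|^2$, these terms add up to $\operatorname{dist}(K,\cM)^2$. On $\cM$ itself the bracket vanishes.

If $k<1$, the optimal block has $\ell=0$, and its bracket is $\int|\psi'|^2d\lambda$. This is positive unless $K_*=0$, and it is arbitrarily small relative to $\|K\|^2$ for the kernels \eqref{plateau}.

Finally, the dilation $K(x)\mapsto K(\kappa x)$ commutes with the group and preserves $\cE(K)/\|K\|^2$. So any compactly supported kernel can be shrunk into a given ball around the origin.

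\begin{theorem}\label{main}
Every $K\in L^2(\R^4,W)$ with values in $W=(a,b)$ satisfies
\[
\cE(K)\geq\gamma\,\|K\|^2 .
\]
The constant $\gamma$ is sharp, even among smooth kernels supported in any prescribed ball around the origin. If $k\geq1$, equality holds exactly for the multipole kernels \eqref{multipole}, and
\[
\cE(K)\geq\gamma\,\|K\|^2+\operatorname{dist}(K,\cM)^2 .
\]
If $k<1$, equality holds only for $K=0$.
\end{theorem}

Call a kernel \emph{causal} if it vanishes at spacelike $x$. For such a kernel, \eqref{block} and \eqref{timelike} show that the sharp constant in a block is $C+1+e+\ell^2$. By \eqref{ebound},
\[
e+\ell^2\geq-2\ell(s-\ell)\geq-s^2/2\geq-k^2/2 .
\]
The left side is an integer, so it is at least $-\lfloor k^2/2\rfloor$. Now take $s=k$, let $\ell$ be an integer nearest to $k/2$, and take $J=k-\ell$. This gives the integer $-k^2/2+2(\ell-k/2)^2$, which exceeds $-k^2/2$ by at most $1/2$ and so equals $-\lfloor k^2/2\rfloor$. If the kernel is exactly steerable under rotations, then $J=0$ and $\ell=s$, so that $e+\ell^2=0$.

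\begin{theorem}\label{causal}
The floor of causal kernels of type $(a,b)$ is $C+1-\lfloor k^2/2\rfloor$. For integer $k$, the floor of causal kernels that are steerable under rotations is $C+1$. Both floors are approached by smooth kernels supported in any prescribed ball around the origin, and neither is attained.
\end{theorem}

The first few values are the following.
\begin{center}
\begin{tabular}{l|c|c|c}
type & all kernels & causal & causal and rotation-steerable\\\hline
scalar $(0,0)$ & $1$ & $1$ & $1$\\
Weyl spinor $(\frac12,0)$ & $5/2$ & $5/2$ & --\\
4-vector $(\frac12,\frac12)$ & $3$ & $4$ & $4$\\
self-dual 2-form $(1,0)$ & $4$ & $5$ & $5$\\
vector-spinor $(1,\frac12)$ & $9/2$ & $11/2$ & --\\
symmetric traceless $(1,1)$ & $5$ & $7$ & $9$\\
symmetric traceless $(\frac k2,\frac k2)$ & $2k+1$ & $(k+1)^2-\lfloor k^2/2\rfloor$ & $(k+1)^2$
\end{tabular}
\end{center}

We make four remarks.
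\begin{enumerate}
\item For integer $k\geq1$ the minimizers are steerable under rotations, although we did not ask for this. The best 4-vector kernel is the Coulomb field $(0,\vec x/r^3)$, multiplied by any function of $m$ that makes it square-integrable on the spacelike region. For causal kernels with integer $k\geq2$, on the contrary, giving up rotational symmetry lowers the total defect.

\item A layer from 4-vectors to 4-vectors has $W=(0,0)\oplus(1,0)\oplus(0,1)\oplus(1,1)$. The defect is at least the sum of the squared norms of the four components, with weights $1,4,4,5$. The massive spin projectors $u^\mu u_\nu$ and $\delta^\mu_\nu-u^\mu u_\nu$ of \cite{garbarz}, where $u^\mu$ is the unit timelike vector, have components $(0,0)$ and $(1,1)$. After any rotation-invariant scalar cutoff, the second of these components has weight at least $9$.

\item The computation is done orbit by orbit. It applies equally to a kernel carried by one massive shell, with its invariant measure. It also applies to the light cone, where $r=e^t$ and $u=1$. In both cases the floors are those of Theorem~\ref{causal}.

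\item Theorem~\ref{main} shows in particular that no non-zero steerable kernel is square-integrable.
\end{enumerate}

\subsection{Steerable kernels with a window}

We now examine the usual way of making a kernel finite. Let $K=\phi K_0$, where $K_0$ is steerable away from the light cone and $\phi$ is an arbitrary scalar function. We allow both timelike and spacelike orbits.

We first find $K_0$ by the stabilizer method of \cite{garbarz}. Realize $W$ as the linear maps $M:\Sym^{2b}\C^2\to\Sym^{2a}\C^2$, with $g\cdot M=\Sym^{2a}(g)\,M\,\Sym^{2b}(g)^\dagger$. The Hermitian matrix $\hat x=x^\mu\sigma_\mu$ transforms as $g\hat xg^\dagger$. Off the cone it is invertible, and its stabilizer $H$ is conjugate to $\mathrm{SU}(2)$ or $\mathrm{SU}(1,1)$. For $h\in H$ we have $h^\dagger=\hat x^{-1}h^{-1}\hat x$. So $M$ is fixed by $H$ exactly when $M\Sym^{2b}(\hat x)^{-1}$ intertwines the two symmetric powers. These remain irreducible under the real form $H$. By Schur's Lemma, $K_0=0$ unless $a=b$, and in that case $K_0$ is a multiple of
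\[
Z(x)=\Sym^k(\hat x)
\]
on each orbit. We absorb the multiple into $\phi$, so that $K=\phi Z$.

The eigenvalues of $\hat x$ have moduli $me^{\pm t}$. Thus $|Z|^2=m^{2k}\sum_\mu e^{2\mu t}$, where $\mu=-k,-k+2,\dots,k$. Since $Z$ is steerable, the Lie derivatives act only on $\phi$. The density argument of Section~\ref{kernels} lets us take $\phi$ smooth, with compact support away from the cone, where $Z$ does not vanish. Put $w=r|Z|$ and $\psi=w\phi$. By \eqref{pointwise} and integration by parts,
\[
\cE(K)\geq\int w^2|\phi'|^2d\lambda=\int\Big(|\psi'|^2+\frac{w''}{w}|\psi|^2\Big)d\lambda,\qquad \|K\|^2=\int|\psi|^2d\lambda .
\]
The boundary term $ww'|\phi|^2$ vanishes at $t=0$ on timelike orbits. Writing $\langle\cdot\rangle$ for the average over $\mu$ with weights $e^{2\mu t}$, we find
\[
\frac{w''}{w}=1+2u\langle\mu\rangle+2\langle\mu^2\rangle-\langle\mu\rangle^2\geq1+\langle\mu^2\rangle ,
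\]
because $u$ and $\langle\mu\rangle$ both have the sign of $t$. In $\langle\mu^2\rangle$ the weights can be replaced by $\cosh2\mu t$, which increases with $\mu^2$. So $\langle\mu^2\rangle$ is at least the unweighted average, which is $k(k+2)/3$.

Also, $\operatorname{tr}Z$ is a non-zero polynomial. Hence $Z$ has a component of spin $s=0$ almost everywhere, whereas the multipole kernels take values in spin $s=k$.

\begin{theorem}\label{window}
Let $K\neq0$ be a square-integrable kernel of type $(a,b)$ that is a scalar function times a steerable kernel. Then $a=b$ and
\[
\cE(K)\geq\Big(1+\frac{k(k+2)}{3}\Big)\|K\|^2 .
\]
No such kernel attains the floor $\gamma=2k+1$.
\end{theorem}

We do not claim that this last constant is sharp. It shows that, for large $k$, every window loses a factor of order $k$ against the multipole kernels.

\subsection{Finite boosts}

A kernel with a hard edge can have infinite defect, so we also want an error that involves no derivatives. Consider two observers with relative rapidity $\tau>0$ in the direction $n\in S^2$. We compare their kernels in the frame halfway between them, and average over directions:
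\begin{equation}
\cE_\tau(K)=\avg_n\,\|g_n\cdot K-g_n^{-1}\cdot K\|^2,\qquad g_n=\exp\big(\tfrac\tau2\,n\cdot B\big).
\end{equation}
For scalars this is the usual error $\avg_n\|g_n^2\cdot K-K\|^2$. The operator $\pi(g_n)$ is unitary, the matrix $\rho(g_n)$ is Hermitian, and they commute. Expanding the square and using $g_{-n}=g_n^{-1}$, we obtain a finite version of \eqref{split}:
\begin{equation}\label{finitesplit}
\cE_\tau(K)=2\langle K,\bar\rho K\rangle-2\langle K,\bar\pi K\rangle,\qquad \bar\rho=\avg_n\rho(g_n^2),\quad\bar\pi=\avg_n\pi(g_n^2).
\end{equation}
The two self-adjoint operators act on different factors, so we can optimize them separately.

\subsubsection*{The spacetime factor}

The boost $g_n^2$ preserves $m$. It changes the time coordinate to $x^0\cosh\tau+rz\sinh\tau$, where $z=n\cdot\omega$ is uniform on $[-1,1]$. For a rotation-invariant function $f=\psi/r$, changing variables from $z$ to the new value $\tilde t$ of $t$ gives
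\begin{equation}\label{mean}
r\,\bar\pi f=\frac1{2\sinh\tau}\int_I\psi\,d\tilde t,\qquad
I=\begin{cases}[\,t-\tau,\,t+\tau\,],&\text{spacelike},\\ [\,|t-\tau|,\,t+\tau\,],&\text{timelike}.\end{cases}
\end{equation}
In particular, $h=1/r$ satisfies $\bar\pi h\leq(\tau/\sinh\tau)\,h$. Now take any $f\in L^2$. We integrate the inequality
\[
2|f(x)||f(gx)|\leq|f(x)|^2\,\frac{h(gx)}{h(x)}+|f(gx)|^2\,\frac{h(x)}{h(gx)}
\]
over $x$, and average over $g=g_n^2$. The two terms on the right contribute equally, and we get
\begin{equation}\label{herz}
\langle f,\bar\pi f\rangle\leq\int|f|^2\,\frac{\bar\pi h}{h}\,d^4x\leq\frac{\tau}{\sinh\tau}\,\|f\|^2 .
\end{equation}
By \eqref{mean}, the functions \eqref{plateau} with constant $\cY$ approach equality as $T\to\infty$. The same proof of \eqref{herz} works for the diagonal action on $L^2(\R^{4p})$, for any $p\geq1$, if we let $h$ depend only on the first point.

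\subsubsection*{The tensor factor}

Put $\alpha=\cosh\frac\tau2$ and $\beta=\sinh\frac\tau2$. We will show that the least eigenvalue of $\bar\rho$ is
\begin{equation}\label{Phi}
\Phi_{a,b}(\tau)=\frac12\int_{-1}^1(\alpha+\beta z)^{2a}(\alpha-\beta z)^{2b}\,dz .
\end{equation}
View $W$ inside $(\C^2)^{\otimes2a}\otimes(\C^2)^{\otimes2b}$. Then $\rho(g_n^2)$ acts as $\alpha+\beta\,n\cdot\sigma$ on the first $2a$ factors and as $\alpha-\beta\,n\cdot\sigma$ on the others. Let $\xi,\zeta$ be unit spinors, with Bloch vectors $\vec p=\langle\xi,\vec\sigma\xi\rangle$ and $\vec q=\langle\zeta,\vec\sigma\zeta\rangle$. The expectation value of $\bar\rho$ in the state $\xi^{\otimes2a}\otimes\zeta^{\otimes2b}$ is $P(-\vec p\cdot\vec q)$, where
\[
P=P_3[f_a,f_b],\qquad f_a(z)=(\alpha+\beta z)^{2a},\qquad
P_d[f,g](y)=\avg_{n\in S^{d-1}}f(n\cdot e_1)\,g(n\cdot e_2),
\]
and $e_1,e_2$ are any unit vectors with $e_1\cdot e_2=y$. Note that $P(-1)=\Phi_{a,b}(\tau)$.

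For polynomials $f$ and $g$, the function $P_d[f,g]$ is a polynomial and
\begin{equation}\label{raise}
\frac{d}{dy}P_d[f,g]=\frac1d\,P_{d+2}\Big[\frac{df}{dz},\frac{dg}{dz}\Big].
\end{equation}
It is enough to check this for monomials. Let $\Gamma_d$ be a standard Gaussian vector in $\R^d$, and put $X_i=\Gamma_d\cdot e_i$. Then $P_d[z^i,z^j]=\mathbb E[X_1^iX_2^j]/\mathbb E|\Gamma_d|^{i+j}$. Wick's formula shows that the numerator is a polynomial in $y$ with derivative $ij\,\mathbb E[X_1^{i-1}X_2^{j-1}]$. For $i,j\geq1$ the denominator equals $d\,\mathbb E|\Gamma_{d+2}|^{i+j-2}$. This proves \eqref{raise}.

All the derivatives of $f_a$ and $f_b$ are non-negative on $[-1,1]$, and by \eqref{raise} the same holds for $P$. Moreover $P$ has degree at most $\min(2a,2b)$. Taylor's formula at $y=-1$ then gives
\[
P(-\vec p\cdot\vec q)=\Phi_{a,b}(\tau)+\sum_{\nu=1}^{\min(2a,2b)}c_\nu\Big(\frac{1-\vec p\cdot\vec q}{4}\Big)^\nu,\qquad c_\nu\geq0 .
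\]
The number $(1-\vec p\cdot\vec q)/4$ is the expectation value in $\xi\otimes\zeta$ of the projector onto the singlet. Choose $\nu$ disjoint pairs of factors, each with one factor from either group. Let $T_\nu\geq0$ be the product of their singlet projectors, compressed to $W$. Then $\bar\rho$ and $\Phi_{a,b}(\tau)+\sum_\nu c_\nu T_\nu$ have the same expectation value in every state $\xi^{\otimes2a}\otimes\zeta^{\otimes2b}$.

These values determine an operator on $W$. Indeed, the states span $W$ and depend holomorphically on $(\xi,\zeta)$, so polarization applies. The two operators are therefore equal, and $\bar\rho\geq\Phi_{a,b}(\tau)$. Equality holds in the state with $\xi=\zeta$. Multiplying this state by the functions \eqref{plateau}, and dilating, makes both terms of \eqref{finitesplit} optimal in the limit.

\begin{theorem}\label{finite}
For every $\tau>0$ and $W=(a,b)$,
\[
\inf_{0\neq K\in L^2(\R^4,W)}\frac{\cE_\tau(K)}{\|K\|^2}=2\Big(\Phi_{a,b}(\tau)-\frac{\tau}{\sinh\tau}\Big),
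\]
with $\Phi_{a,b}$ given by \eqref{Phi}. The infimum is the same over smooth kernels supported in any prescribed ball around the origin.
\end{theorem}

For example, $\Phi_{0,0}=1$ and $\Phi_{\frac12,\frac12}=(2+\cosh\tau)/3$. For small $\tau$ the infimum behaves as $\frac{\tau^2}{3}\big[(a-b)^2+k+1\big]$. This bracket is smaller than $\gamma$ when $k>0$, because $\cE_\tau$ does not penalize the breaking of rotational symmetry.

\subsection{Nonlinear networks}

One could hope that later layers correct the error of earlier ones. To test this, let the input $F$ be drawn from a Lorentz-invariant distribution. Precisely, let $(\Omega,\mathbb P)$ be a standard probability space with a measurable, measure-preserving action of $\mathrm{SO}^+(1,3)$. Let $N(F)\in W$ be the output at the origin of an arbitrary measurable network, with $\mathbb E|N|^2<\infty$. Equivariance says that $N$ is fixed by
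\[
(g\cdot N)(F)=\rho(g)N(g^{-1}F).
\]
This is the setting of Section~\ref{splitting} with $\cH=L^2(\Omega)$, and $\cE(N)$ is defined as there.

In the blocks with $\ell\geq1$, Lemmas~\ref{boostbound} and~\ref{arith} give the bound $\gamma$. In the blocks with $\ell=0$ we have $J=s$, so \eqref{block} and $Q\geq0$ give the bound $C$. By \eqref{gamma}, $C\geq\gamma$ whenever $k\geq1$.

For $k<1$ we need to know more about the input. Suppose that $F$ is scalar Gaussian white noise, or a Poisson point process of unit density. We use the chaos decomposition \cite{ito,lp}. It says that multiple stochastic integrals identify the mean-zero part of $L^2(\Omega)$, unitarily, with $\bigoplus_{p\geq1}L^2_{\rm sym}(\R^{4p})$. This identification commutes with Lorentz transformations. So \eqref{herz} holds on the mean-zero part, and for $v\in\cD$ of mean zero,
\[
2\Big(1-\frac{\tau}{\sinh\tau}\Big)\|v\|^2\leq\avg_n\|\pi(g_n^2)v-v\|^2\leq\tau^2\avg_n\|n\cdot\pi(B)v\|^2=\frac{\tau^2}{3}\,Q(v).
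\]
Letting $\tau\to0$ gives $Q(v)\geq\|v\|^2$, which is the missing bound for $\ell=0$.

For these two inputs, consider finally the linear layer $N_K(F)=\int K(-y)F(y)\,d^4y$, with the mean subtracted from $F$ in the Poisson case. It satisfies $\mathbb E|N_K|^2=\|K\|^2$ and $g\cdot N_K=N_{g\cdot K}$. Hence $\cE(N_K)=\cE(K)$, and Theorem~\ref{main} shows that the bound is sharp.

\begin{theorem}\label{network}
Let the input have a Lorentz-invariant distribution, and let $N$ be a square-integrable output of type $(a,b)$. If $k\geq1$, then
\[
\cE(N)\geq\gamma\;\mathbb E|N|^2 .
\]
If the input is scalar white noise or a Poisson process, this also holds for $k<1$, provided that $\mathbb EN=0$. For these two inputs the constant is sharp. It is attained by a single linear layer when $k\geq1$, and approached by such layers when $k<1$.
\end{theorem}

For square-integrable rules, this is a sharp quantitative form of the theorem of \cite{bhs}. Any such rule that assigns a 4-vector to a Poisson process has $\cE(N)\geq3\,\mathbb E|N|^2$. The constant rule $N=(1,0,0,0)$ has defect exactly $3$. In this measure, then, no way of extracting a time direction from the points is closer to equivariance than ignoring them and announcing the observer's own.

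\section{Conclusions}

We have computed the least relative $L^2$ error with which a square-integrable kernel can satisfy the Lorentz steerability constraint, for every tensor and spinor type. The error is never small, and enlarging the receptive field does not change its infimum. For $k\geq1$ the best kernels are explicit multipole fields on the spacelike orbits, and every nearly optimal kernel is close to one of them. For symmetric traceless tensors their defect grows linearly with the rank, while causality or the windowing of a steerable kernel makes it grow at least quadratically. On white noise or Poisson input, and for $k\geq1$, no nonlinear network does better than one linear layer.

These are continuum statements about mean-square errors. They do not cover differential operators, whose kernels are not functions. Nor do they bound the error on a fixed smooth input, or the error in operator norm. The operator-norm floor for tensors, and the additional error caused by a finite grid, remain to be determined.

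\end{document}
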